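# The Tractable Cases of Matroid-Constrained Multiway Cut

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matroid-constrained multiway cut asks for a lightest partition of a graph whose classes can be represented by a basis of a given matroid. The problem is known to be easy on trees, and to coincide with $k$-cut for paving matroids. We determine how far these two facts extend. For fixed rank $k$, the complexity is governed by the largest nullity $\nu$ of a flat of corank three: the problem can be solved in time $3^{\nu}n^{O(k)}$, and it is APX-hard on every hereditary class of matroids with unbounded $\nu$. More precisely, every such class is exactly as hard to approximate as multiway cut with some fixed number of terminals. For unbounded rank, we classify the minor-closed classes of graphs. The problem is polynomial if the class excludes both a bouquet of triangles and a disjoint union of triangles, and it needs exponentially many oracle calls otherwise. For linear matroids, the boundary between polynomial and NP-hard is given by the same condition with 4-cycles in place of triangles.

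**Keywords:** Complexity classification, Graph minors, Matroid constraints, Matroid parity, Multiway cut

## 1 Introduction

There are two classical ways of cutting an edge-weighted graph into $k$ pieces. In *Multiway Cut*, the pieces must separate $k$ given terminals. This is a minimum cut computation for $k=2$, and is APX-hard for every $k\ge 3$ [5]. In *$k$-Cut*, the pieces only have to be non-empty, and the problem is polynomial for each fixed $k$ [8, 17]. Between the two lies *$\{s,t\}$-separating $k$-Cut*, in which just two terminals are prescribed. Bérczi, Chandrasekaran, Király, Lee and Xu [1] answered a question of Queyranne by showing that it, too, is polynomial for fixed $k$.

Bérczi, Chandrasekaran, Király and Szabo [2] placed these problems in one framework, in which the terminals may be any basis of a matroid. Their main concern is approximation, but they also identify two easy cases. First, extending [3], they solve the problem on trees for every matroid. Second, they show that a paving matroid of rank $k$ imposes no restriction on $k$-partitions, so that the problem becomes $k$-Cut.

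The first result restricts only the graph, and the second only the matroid. We ask for the limits of both: *which matroids make the problem easy on all graphs, and which graphs make it easy for all matroids?* Neither answer can be read off from the classical cases. There are many matroids between those that encode two terminals and those that encode three. Also, Multiway Cut and $k$-Cut are both polynomial on graphs of bounded treewidth, whereas the matroid version turns out to be hard on disjoint triangles.

### 1.1 Results

We study the following problem from [2].

> **MC-Multiway-Cut**
>
> **Input:** A graph $G=(V,E)$ on $n$ vertices, weights $w\in\mathbb Q_+^E$, and an independence oracle for a matroid $\mathcal M$ of rank $k$ on $V$.
>
> **Goal:** Among the partitions of $V$ into $k$ classes that have a basis of $\mathcal M$ as a transversal, find one minimizing the weight of the edges between classes.

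We begin with restrictions on the matroid. Let $r$ be its rank function, and define
$$\nu_j(\mathcal M)=\max\{|F|-r(F)\colon F\subseteq V,\ r(F)\le k-j\}\qquad (1\le j\le k),$$
with $\nu_{k+1}(\mathcal M)=0$. Thus $\nu_j$ is the largest nullity of a flat of corank $j$, and the paving matroids are those with $\nu_2=0$. We write $c$-Multiway-Cut for Multiway Cut with at most $c$ terminals.

**Theorem 1.** *Let $2\le c\le k$. Given a polynomial-time $\alpha$-approximation for $c$-Multiway-Cut, one can find an $\alpha$-approximation for MC-Multiway-Cut in time $3^{\nu_{c+1}(\mathcal M)}n^{O(ck)}$. In particular, MC-Multiway-Cut can be solved exactly in time $3^{\nu_3(\mathcal M)}n^{O(k)}$.*

For fixed $k$, the problem is therefore polynomial whenever all circuits have size at least $k-1$. This covers paving matroids. It covers $\{s,t\}$-separating $k$-Cut, whose matroid is the direct sum of two coloops and a uniform matroid. It also covers all loopless matroids of rank 3 and all simple matroids of rank 4. For example, in a vertex-colored graph one can find a lightest 3-partition whose classes have representatives of three different colors, although this becomes NP-hard if some vertices may be uncolored. When $\nu_4$ is bounded, the algorithm for three terminals [4, 11] gives a $12/11$-approximation for every fixed $k$.

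Call a class of rank-$k$ matroids *hereditary* if it is closed under isomorphism and under restriction to spanning sets. For such classes, Theorem 1 is best possible.

**Theorem 2.** *Fix $k\ge2$ and a hereditary class $\mathfrak M$ of rank-$k$ matroids. Let $c\ge2$ be the smallest integer such that $\nu_{c+1}$ is bounded on $\mathfrak M$.*

1. *If $c=2$, then MC-Multiway-Cut is polynomial on $\mathfrak M$.*
2. *If $c\ge3$, then it is APX-hard on $\mathfrak M$. For every $\alpha\ge 1$, it has a polynomial-time $\alpha$-approximation on $\mathfrak M$ if and only if $c$-Multiway-Cut has one.*

Next, we restrict the graph and let $k$ be part of the input. An *$\ell$-bouquet* consists of cycles of length $\ell$ that share one vertex, its *root*, and are otherwise disjoint. Let $\tau_\ell(G)$ be the largest number of cycles in a minor of $G$ that is a disjoint union of $\ell$-bouquets. A *linear* matroid will mean one given by a matrix over $\mathbb Q$ or over a fixed finite field.

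**Theorem 3.**

1. *Let $\ell\in\{3,4\}$ and $\tau=\tau_\ell(G)+2$. MC-Multiway-Cut can be solved in time $2^{O(\tau\log^2\tau)}n^{O(1)}$, for all matroids if $\ell=3$, and for linear matroids if $\ell=4$.*
2. *On every graph $G$ with $m=\tau_3(G)\ge2$, every deterministic exact algorithm makes at least $2^m/(m+1)$ oracle calls for some weights and some matroid.*

By the pigeonhole principle, $\tau_\ell$ is unbounded on a minor-closed class exactly when the class contains all $\ell$-bouquets or all disjoint unions of $\ell$-cycles. These graphs are the only obstructions.

**Theorem 4.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\tau_3$ is bounded on $\mathcal G$, then MC-Multiway-Cut is polynomial on $\mathcal G$. Otherwise, every deterministic exact algorithm needs $2^{\Omega(n)}$ oracle calls on $\mathcal G$.*
2. *If $\tau_4$ is bounded on $\mathcal G$, then MC-Multiway-Cut with linear matroids is polynomial on $\mathcal G$. Otherwise, it is NP-hard on $\mathcal G$ even for partition matroids.*

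The three resulting levels correspond to matroid intersection, matroid parity, and exact cover by triples. Table 1 collects the classifications.

| Restriction | Parameter | If bounded | If unbounded | Earlier polynomial cases |
|---|---|---|---|---|
| Hereditary class of matroids, fixed rank | $\nu_3$ | polynomial | APX-hard | paving [2, 8], $\{s,t\}$-separating [1] |
| Minor-closed class of graphs, any matroid | $\tau_3$ | polynomial | exponentially many oracle calls | trees [2] |
| Minor-closed class of graphs, linear matroids | $\tau_4$ | polynomial | NP-hard | trees [2, 3] |

*Table 1: The classifications of Theorems 2 and 4.*

Several ingredients come from earlier work. The algorithm of [1] already rests on enumerating near-minimum cuts. We use Thorup's tree-packing method [17] for this purpose, together with an exchange argument from [2, Lemma 7]. Disjoint triangles and 3-bouquets, along with long cycles, were shown by Morelle, Sau and Thilikos [15] to be the obstructions to turning a graph into a forest by few vertex identifications. Their theorem does not suffice here, since long cycles are tractable for our problem and we also need the case $\ell=4$. Our decomposition is in the style of protrusion decompositions [12]. The encoding of triangles by matroid parity is classical [14], and the matroids in the oracle lower bound are those of Lovász [13] and Jensen and Korte [10].

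## 2 Preliminaries

**Notation.** Let $[q]=\{1,\dots,q\}$. For $X\subseteq V$, the weight of the edges leaving $X$ is $d_w(X)$. For a partition $\mathcal P$ of $V$, the set of edges between different classes is $\delta(\mathcal P)$, and its weight is $d_w(\mathcal P)$. The objective used in [2] is $2d_w(\mathcal P)$. We write $\lambda(u,v)$ for the minimum weight of a $u$–$v$ cut. The graph $G/\mathcal A$ is obtained by identifying each class of a partition $\mathcal A$ to a vertex, deleting loops, and merging parallel edges while adding their weights.

**Matroids.** A partition is *feasible* if some basis is a transversal of it. Suppose that the elements of a basis lie in distinct classes of a partition. Merging the remaining classes into these gives a feasible partition of no larger weight, and we do this without further mention. We use weighted matroid intersection [16] and the next two results.

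**Proposition 5** (Rado; see [16]). *The largest size of an independent partial transversal of $K_1,\dots,K_q\subseteq V$ equals $\min_{J\subseteq[q]}\big(r(\bigcup_{j\in J}K_j)+q-|J|\big)$.*

**Proposition 6** (Iwata and Kobayashi [9]). *Given a linear matroid whose elements are grouped into disjoint weighted pairs, a maximum weight collection of pairs with independent union can be found in polynomial time.*

The result in [9] is phrased for parity bases. The form above follows by adding pairs of weight zero.

**Graphs.** We need two results on packing and covering.

**Proposition 7** (Tutte, Nash-Williams; see [7, 16]). *If every cut of a weighted graph has weight at least $\lambda>0$, then one can find in polynomial time spanning trees $T_i$ and numbers $y_i>0$ such that $\sum_i y_i\ge\lambda/2$ and $\sum_{i:e\in T_i}y_i\le w(e)$ for each edge $e$.*

**Proposition 8** ([6, 12]). *Fix $\ell\ge 3$. A graph without $\tau\geq2$ vertex-disjoint cycles of length at least $\ell$ has a set of $O(\tau\log\tau)$ vertices meeting all such cycles. A smallest such set $X_0$ can be found in time $2^{O(|X_0|)}n^{O(1)}$.*

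## 3 Restricting the Matroid

In this section we prove Theorems 1 and 2. An optimal partition may contain cuts that are too heavy and too numerous to list. We show that these can be confined to groups of at most $c$ classes, and that the cuts between the groups are light enough to be listed.

### 3.1 A Light Coarsening of the Optimum

**Lemma 9.** *Let $2\le c\le k$, let $\mathcal Q$ be a partition with $k-c+1$ classes that has an independent transversal, and let $\mathcal P$ be an optimal partition.*

1. *There is a coarsening $\mathcal P'$ of $\mathcal P$ with $d_w(\mathcal P')\le c\cdot d_w(\mathcal Q)$, each of whose classes is a union of at most $c$ classes of $\mathcal P$.*
2. *If $d_w(\mathcal Q)=0$, then some optimal partition is obtained by splitting each class of $\mathcal Q$ into at most $c$ parts.*

*Proof.* Write $\mathcal P=\{V_1,\dots,V_k\}$, and let $B=\{b_1,\dots,b_k\}$ be a basis with $b_i\in V_i$. Choose an independent transversal $I$ of $\mathcal Q$ with $|I\cap B|$ maximum. Extend $I$ to a basis $B'$ by adding $c-1$ elements of $B$.

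Let $v\in B'\setminus I$, and let $u$ be the element of $I$ in the same class of $\mathcal Q$. Then $I-u+v$ is again an independent transversal, so $u\in B$ by the choice of $I$. Consequently, if a class $Q\in\mathcal Q$ contains at least two elements of $B'$, then $Q\cap B'\subseteq B$. Call such a class *crowded*, and put
$$g_Q=\{i\colon b_i\in Q\cap B'\},\qquad W_Q=\bigcup_{i\in g_Q}V_i.$$
The sets $g_Q$ are disjoint and have size at most $c$. Let $\mathcal P'$ arise from $\mathcal P$ by merging the classes $V_i$, $i\in g_Q$, into $W_Q$ for each crowded $Q$.

We now refine $\mathcal Q$ at random. For each crowded $Q$, form the sets $Q\cap V_i$ for $i\in g_Q$, and add all of $Q\setminus W_Q$ to one of them, chosen uniformly. The resulting partition $\mathcal R$ has $B'$ as a transversal, so it is feasible.

Consider an edge $e\notin\delta(\mathcal Q)$. It can belong to $\delta(\mathcal R)$ only if it lies inside a crowded class $Q$ and belongs to $\delta(\mathcal P)$. If moreover $e\in\delta(\mathcal P')$, then at least one end of $e$ is outside $W_Q$. In that case its ends stay together with probability at least $1/|g_Q|\ge1/c$. Hence
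$$d_w(\mathcal P)\le\mathbb E[d_w(\mathcal R)]\le d_w(\mathcal Q)+d_w(\mathcal P)-\frac1c\,d_w(\mathcal P').$$
This proves the first claim. If $d_w(\mathcal Q)=0$, it also shows that $\mathcal R$ is optimal, which proves the second. $\square$

For $c<k$, define the threshold
$$\lambda=\min\Big\{\max_{u,v\in I,\ u\ne v}\lambda(u,v)\colon I\text{ independent},\ |I|=k-c+1\Big\}.\tag{1}$$
The next lemma is the only place where the parameter $\nu_{c+1}$ enters.

**Lemma 10.** *Let $2\le c<k$. In time $n^{O(k)}$, one can find*

1. *a partition $\mathcal Q$ with $k-c+1$ classes that has an independent transversal and satisfies $d_w(\mathcal Q)\le(k-c)\lambda$;*
2. *a set $S\subseteq V$ with $|S|\le\nu_{c+1}(\mathcal M)+k-c$ such that $d_w(X)\ge\lambda$ for every non-empty $X\subseteq V\setminus S$.*

*Proof.* Find a set $I$ attaining (1) by enumeration. Starting from $\{V\}$, repeatedly take a class containing two elements $u,v$ of $I$, and split it along a minimum $u$–$v$ cut of $G$. There are $k-c$ splits, and each adds weight at most $\lambda$. This gives $\mathcal Q$.

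Call $u$ and $v$ equivalent if $u=v$ or $\lambda(u,v)\ge\lambda$. Let $K_1,\dots,K_q$ be the equivalence classes, and let $S$ contain one vertex from each. A non-empty set $X\subseteq V\setminus S$ separates two equivalent vertices, so $d_w(X)\ge\lambda$.

It remains to bound $q$. By the minimality in (1), the classes have no independent partial transversal of size $k-c+1$. Proposition 5 gives $J\subseteq[q]$ such that $F=\bigcup_{j\in J}K_j$ satisfies
$$r(F)+q-|J|\le k-c.$$
Since $r(V)=k$, we have $J\ne[q]$, and therefore $r(F)\le k-c-1$. Thus $|J|\le|F|\le r(F)+\nu_{c+1}(\mathcal M)$, and so $q\le\nu_{c+1}(\mathcal M)+k-c$. $\square$

### 3.2 The Algorithm

Algorithm 1 first lists partitions with few classes, one of which refines a suitable coarsening of an optimal solution. It then reassembles their classes by dynamic programming.

> **Algorithm 1** Reduction to $c$-Multiway-Cut
>
> **Input:** An instance of MC-Multiway-Cut and an integer $2\le c\le k$.
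>
> **Output:** A feasible partition.
>
> 1. If $c=k$, set $\mathcal L=\{\{V\}\}$ and go to Step 4.
> 2. Compute $\lambda$, $\mathcal Q$ and $S$ by Lemma 10. If $\lambda=0$, set $\mathcal L=\{\mathcal Q\}$ and go to Step 4.
> 3. Identify $S$ to one vertex, keeping parallel edges, and apply Proposition 7. For each tree $T_i$ and each $D\subseteq T_i$ with $|D|\le2c(k-c)$, add to $\mathcal L$ the partition into the components of $(V,T_i\setminus D)$.
> 4. For each $\mathcal A\in\mathcal L$ and each basis $B$, do the following.
>    - Call $U$ *admissible* if it is a union of classes of $\mathcal A$ and $1\le|U\cap B|\le c$.
>    - For each admissible $U$, compute an $\alpha$-approximate multiway cut of $G[U]$ with terminals $U\cap B$. Let $\varphi(U)$ be its weight plus $d_w(U)/2$.
>    - Find a partition of $V$ into admissible sets minimizing $\sum_U\varphi(U)$, if there is one. Refine it by the computed cuts.
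> 5. Return the lightest partition found.

*Proof of Theorem 1.* Every partition produced in Step 4 has $B$ as a transversal, and its weight is $\sum_U\varphi(U)$.

We claim that some optimal partition $\mathcal P$ has a coarsening $\mathcal P'$ with two properties: each class of $\mathcal P'$ contains at most $c$ classes of $\mathcal P$, and some $\mathcal A\in\mathcal L$ refines $\mathcal P'$. This is trivial for $c=k$. For $\lambda=0$, it is the second part of Lemma 9.

Otherwise, Lemmas 9 and 10 give such a coarsening with $d_w(\mathcal P')\le c(k-c)\lambda$, and we must find $\mathcal A$. After $S$ is identified, every cut has weight at least $\lambda$, so Proposition 7 applies. (If $S=V$, we use the empty tree.) Since
$$\sum_i y_i\,|T_i\cap\delta(\mathcal P')|\le d_w(\mathcal P')\le c(k-c)\lambda\qquad\text{and}\qquad\sum_i y_i\ge\lambda/2,$$
some tree $T_i$ has at most $2c(k-c)$ edges in $\delta(\mathcal P')$. Taking these edges as $D$ yields a refinement of $\mathcal P'$. This proves the claim.

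For this $\mathcal A$ and a basis $B$ that is a transversal of $\mathcal P$, the classes of $\mathcal P'$ are admissible. On each of them, $\mathcal P$ induces a multiway cut. Hence $\sum_{U\in\mathcal P'}\varphi(U)\le\alpha\, d_w(\mathcal P)$.

Each $T_i$ is a forest of $G$ with $|S|$ components. Every member of $\mathcal L$ thus has at most $\nu_{c+1}(\mathcal M)+k+2ck$ classes. There are $n^{O(ck)}$ pairs $(\mathcal A,B)$, and dynamic programming over the subsets of $\mathcal A$ performs Step 4 for one pair in time $3^{|\mathcal A|}n^{O(1)}$. This gives the stated running time. For $c=2$, minimum cuts give $\alpha=1$. $\square$

### 3.3 Hardness

**Lemma 11.** *Let $2\le c\le k$, and suppose that we are given $F\subseteq V$ with $r(F)=k-c$ and $|F|-r(F)\ge N$. Then every instance of $c$-Multiway-Cut with $N$ non-terminals reduces to an instance of MC-Multiway-Cut with matroid $\mathcal M$. The optimum is unchanged, and every feasible partition yields a multiway cut of no larger weight.*

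*Proof.* By adding isolated terminals, we may assume that there are exactly $c$. Take a basis $I$ of $F$, and extend it by $t_1,\dots,t_c$ to a basis of $\mathcal M$. Place the terminals at $t_1,\dots,t_c$ and the non-terminals in $F\setminus I$. Join each other vertex of $V\setminus F$ to $t_c$ by a *heavy* edge, whose weight exceeds the total weight of the given instance. All remaining vertices, including those of $I$, are isolated.

A multiway cut extends to a feasible partition of the same weight in which the elements of $I$ are singletons. Conversely, every basis has at least $c$ elements outside $F$, so $V\setminus F$ meets at least $c$ classes of any feasible partition. If no heavy edge is cut, then $t_1,\dots,t_c$ lie in distinct classes. If a heavy edge is cut, then any multiway cut is lighter. $\square$

*Proof of Theorem 2.* The algorithms follow from Theorem 1. Suppose that $c\ge3$, so that $\nu_c$ is unbounded on $\mathfrak M$. As 3-Multiway-Cut is APX-hard [5], it suffices to reduce $c$-Multiway-Cut to our problem. To apply Lemma 11, we have to generate suitable members of $\mathfrak M$ in polynomial time.

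Take $\mathcal M\in\mathfrak M$ with $\nu_c(\mathcal M)$ large, and a set $F$ of rank $k-c$ attaining this nullity. Let $I$ be a basis of $F$. Extend it to a basis $B$, labeled by $[k]$ so that $I=[k-c]$. Color each $Z\subseteq F\setminus I$ of size at most $k$ by the family
$$\{A\subseteq B\colon A\cup Z\text{ is independent}\}.$$
The number of colors depends only on $k$. By Ramsey's theorem, there is a set $F'\subseteq F\setminus I$, whose size tends to infinity with $\nu_c(\mathcal M)$, on which the color of $Z$ depends only on $|Z|$. The restriction of $\mathcal M$ to $B\cup F'$ is then determined by $|F'|$ and one of finitely many tables of colors.

Some table occurs with arbitrarily large $F'$. Since $\mathfrak M$ is hereditary, this fixed table describes a member of $\mathfrak M$ with $|F'|=N$ for every $N$. In this matroid, $I\cup F'$ has rank $k-c$ and nullity $N$, so Lemma 11 gives the required reduction. $\square$

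**Remark 12.** The reduction from Max-Cut to 3-Multiway-Cut in [5] has linear size, and the matroids above have $N+k$ elements. Under the Exponential Time Hypothesis, there is therefore no exact algorithm with running time $2^{o(\nu_3)}n^{O(1)}$ on any hereditary class with unbounded $\nu_3$.

## 4 Restricting the Graph

We now prove Theorems 3 and 4. Throughout this section, $\ell\in\{3,4\}$ and $\tau=\tau_\ell(G)+2$. A cycle is *long* if its length is at least $\ell$. In a simple graph without long cycles, every block is a vertex, an edge or, when $\ell=4$, a triangle.

### 4.1 Thin Partitions

A partition $\mathcal P$ is *thin over* $\mathcal A$ if $\mathcal A$ refines $\mathcal P$ and no class of $\mathcal P$ spans a long cycle in $G/\mathcal A$. We first show that one can optimize over thin partitions in an arbitrary graph.

**Lemma 13.** *Assume that $\ell=3$, or that $\ell=4$ and $\mathcal M$ is linear. Given $\mathcal A$ over which some feasible partition is thin, one can find in polynomial time a feasible partition that is no heavier than any feasible partition thin over $\mathcal A$.*

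*Proof.* Let $E'$ be the edge set of $G'=G/\mathcal A$, and put $L=w(E')+1$. Add a new vertex $z$ to $G'$. For each $v\in V$, add an edge $e_v$ from $z$ to the class containing $v$. Let $\mathcal N$ be the graphic matroid of this multigraph. Define the following *items* in the direct sum $\mathcal N\oplus\mathcal M$:

- $\{e_v,v\}$ for each $v\in V$, of weight $L$;
- $\{e\}$ for each $e\in E'$, of weight $w(e)$;
- if $\ell=4$, a set of two edges from each triangle of $G'$, whose weight is that of all three edges.

A *packing* is a collection of disjoint items with independent union. For $\ell=3$, a maximum weight packing is found by weighted matroid intersection: identify $e_v$ with $v$, and intersect $\mathcal N$ with the direct sum of $\mathcal M$ and the free matroid on $E'$. For $\ell=4$, make the items disjoint using parallel copies, and pad each singleton with a new coloop. Graphic matroids are representable over every field, so Proposition 6 applies.

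Let $\mathcal P$ be feasible and thin over $\mathcal A$, with a basis $B$ as a transversal. Take the items $\{e_v,v\}$ for $v\in B$. Take also one item for each non-trivial block of the subgraphs of $G'$ induced by the classes of $\mathcal P$. This is a packing of weight $kL+w(E')-d_w(\mathcal P)$, which is at least $kL$.

Conversely, a packing determines a forest $F\subseteq E'$ and an independent set $B$ of $\mathcal M$, whose elements lie in distinct components of $F$. Let $\mathcal R$ be the partition of $V$ given by these components. Since the union of the packing is independent, no edge of $E'$ is spanned in $\mathcal N$ by two of its items. Each edge therefore contributes its weight at most once, and only if its ends lie in the same component. So the packing has weight at most $|B|L+w(E')-d_w(\mathcal R)$.

For a maximum weight packing, these two bounds give $|B|=k$ and $d_w(\mathcal R)\le d_w(\mathcal P)$. $\square$

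### 4.2 Graphs Without Large Bouquets

For $X\subseteq V$, an *$X$-ear* is a path in $G-X$ with at least $\ell-1$ vertices, both of whose ends have a neighbor in $X$. Ears can be detected in polynomial time, by trying all choices of the first $\ell-1$ vertices and then testing connectivity.

**Lemma 14.** *There are at most $\tau+|X|$ pairwise vertex-disjoint $X$-ears.*

*Proof.* Choose a neighbor in $X$ for each end of each ear. The ears then become the edges of a multigraph on $X$, possibly with loops. Take a spanning forest of this multigraph, which consists of at most $|X|$ ears, and contract the corresponding paths in $G$. Each remaining ear now forms a long cycle with a single vertex of the contracted set $X$. Shortening these cycles gives a minor that is a disjoint union of $\ell$-bouquets. Hence at most $\tau_\ell(G)$ ears remain. $\square$

The following is a version of the usual closure under lowest common ancestors [12].

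**Lemma 15.** *Let $H$ be a graph whose blocks have at most three vertices, and let $Y\subseteq V(H)$. In polynomial time, one can find $Y'\supseteq Y$ with $|Y'|\le6|Y|$ such that every component of $H-Y'$ has at most two neighbors in $H$.*

*Proof.* Let $\Phi$ be the incidence forest of the vertices and blocks of $H$, with a root in each tree. Call a set of nodes *closed* if it contains the lowest common ancestor of any two of its members in the same tree. There is a closed set $C\supseteq Y$ with $|C|\le2|Y|$. Let $Y'$ consist of the vertices of $H$ in $C$, together with the vertices of the blocks in $C$. Then $|Y'|\le6|Y|$.

Adding the parent or a child of a member to a closed set keeps it closed, so $C'=C\cup Y'$ is closed. A component of $\Phi-C'$ has at most one neighbor above it. It also has at most one below it, since it would contain the lowest common ancestor of two such neighbors.

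A component $K$ of $H-Y'$, together with the blocks meeting it, forms a connected subgraph of $\Phi-C'$. Every neighbor of $K$ in $H$ is a node of $C'$ adjacent to this subgraph, so there are at most two. $\square$

**Lemma 16.** *In time $2^{O(\tau\log\tau)}n^{O(1)}$, one can find $X_0\subseteq X\subseteq V$ with $|X|=O(\tau\log\tau)$ such that*

1. *$H=G-X_0$ has no long cycle;*
2. *every component of $G-X$ that contains an $X$-ear has at most two neighbors in $G$, and none of them is in $X_0$.*

*Proof.* The graph $G$ does not have $\tau$ disjoint long cycles, so Proposition 8 gives $X_0$.

We first find a small set $Y_0$ meeting all $X_0$-ears. Root a tree-decomposition of $H$ of width at most two, and start with $Y_0=\emptyset$. While some $X_0$-ear avoids $Y_0$, choose a deepest node such that the union of the bags in its subtree contains such an ear. Record the ear, and add the bag of the node to $Y_0$.

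An ear that avoids this bag either lies in the bags of the subtree of one child, or avoids all bags of the chosen subtree. For later ears, the first option is excluded by the choice of the node. Hence the recorded ears are disjoint, and $|Y_0|\le3(\tau+|X_0|)$ by Lemma 14.

Put $X_1=X_0\cup Y_0$. Call a component of $G-X_1$ *active* if it contains an $X_1$-ear. By Lemma 14, there are at most $\tau+|X_1|$ active components.

In each component of $G-X_1$, at most two vertices have a neighbor in $X_0$. Indeed, among any three vertices of a connected graph, some two are joined by a path with at least three vertices. Such a path would be an $X_0$-ear avoiding $Y_0$.

Let $Y$ consist of $Y_0$ and all vertices of active components that have a neighbor in $X_0$. Then $|Y|=O(\tau\log\tau)$. Apply Lemma 15 to $H$ and $Y$. Let $X$ consist of $X_1$ and those vertices of $Y'$ that lie in active components.

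Each inactive component remains a component of $G-X$ with the same neighbors, so it contains no $X$-ear. Every other component of $G-X$ lies in an active component. It has no neighbor in $X_0$ and is a component of $H-Y'$, so it has at most two neighbors. $\square$

**Lemma 17.** *In time $2^{O(\tau\log^2\tau)}n^{O(1)}$, one can list partitions of $V$ such that every partition of $V$ is thin over one of them.*

*Proof.* Take $X_0$, $X$ and $H$ from Lemma 16. Let $K_1,\dots,K_p$ be the components of $G-X$ that contain an $X$-ear. By Lemma 14, $p\le\tau+|X|$.

If $K_i$ had only one neighbor, then this neighbor and the ear would form a long cycle of $H$. So $K_i$ has exactly two neighbors $y_i$ and $y_i'$, both in $H$. Let $Z_i$ be a shortest $y_i$–$y_i'$ path in $H$. The blocks of $H$ are complete, so each inner vertex of $Z_i$ separates its ends in $H$. Hence
$$\text{every }y_i\text{–}y_i'\text{ path of }H\text{ contains }V(Z_i).\tag{2}$$
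In particular, $V(Z_i)\subseteq K_i\cup\{y_i,y_i'\}$.

Consider each $J\subseteq[p]$, and each partition of $X$ in which $y_i$ and $y_i'$ share a class for all $i\in J$. Add $V(Z_i)$ to the class of $y_i$ for each $i\in J$, and make all other vertices singletons. This lists at most $2^p(|X|+1)^{|X|}=2^{O(\tau\log^2\tau)}$ partitions.

Now let $\mathcal P$ be any partition of $V$. Let $J$ be the set of indices $i$ for which $Z_i$ lies in one class of $\mathcal P$, and partition $X$ as $\mathcal P$ does. The corresponding member $\mathcal A$ of the list refines $\mathcal P$. Put $X^+=X\cup\bigcup_{i\in J}V(Z_i)$. For each $U\in\mathcal P$, the set $U\cap X^+$ is empty or is a single class of $\mathcal A$.

Suppose that $U$ spans a long cycle in $G/\mathcal A$. As $H$ has no long cycle, this cycle passes through the class $U\cap X^+$. Removing that class leaves a path $D$ in $U\setminus X^+$ with at least $\ell-1$ vertices, whose ends have neighbors $a,b\in U\cap X^+$.

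Let $K$ be the component of $G-X$ containing $D$. If $K$ is not one of the $K_i$, then $a,b\in X$, and so $D$ is an $X$-ear in $K$, which is impossible. Thus $K=K_i$ for some $i$, and $a,b\in V(Z_i)$.

**Case 1:** $a=b$ or $i\in J$. Then $D$ and the $a$–$b$ subpath of $Z_i$ form a long cycle of $H$, a contradiction.

**Case 2:** $a\ne b$ and $i\notin J$. Then $\{a,b\}=\{y_i,y_i'\}$, so $D$ extends to a $y_i$–$y_i'$ path of $H$ inside $U$. By (2), $Z_i$ lies in $U$, contradicting $i\notin J$.

Therefore $\mathcal P$ is thin over $\mathcal A$. $\square$

### 4.3 Hardness on Bouquets

**Lemma 18.** *Let $G$ be a disjoint union of $\ell$-bouquets with unit weights and set of roots $R$. Let $S_1,\dots,S_m$ be the sets of non-root vertices of its cycles. Let $\mathcal M$ be the direct sum of the free matroid on $R$ and a matroid $\mathcal N$ of rank $(\ell-1)p$ on $\bigcup_iS_i$. Then the optimum is at least $\ell p$, with equality if and only if the union of some $p$ of the sets $S_i$ is a basis of $\mathcal N$.*

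*Proof.* Deleting the edges between the classes of a feasible partition must create at least $(\ell-1)p$ new components. Deleting $j\ge1$ edges of one cycle creates $j-1\le(\ell-1)j/\ell$ new components, with equality only for $j=\ell$. Hence at least $\ell p$ edges are deleted.

If exactly $\ell p$ edges are deleted, then they form $p$ whole cycles, and the classes are the resulting components. Every basis of $\mathcal M$ contains $R$, so the non-root vertices of these $p$ cycles form a basis of $\mathcal N$. Conversely, if $p$ cycles have this property, then deleting their edges gives a feasible partition of weight $\ell p$. $\square$

*Proof of Theorem 3.* For the first part, run the algorithm of Lemma 13 on each partition listed by Lemma 17. Discard the runs that do not produce a basis, and return the best result. An optimal partition is thin over some member of the list, so the result is optimal.

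For the second part, first let $G$ be a disjoint union of 3-bouquets with $m$ triangles, and put $p=\lfloor m/2\rfloor$. Let $\mathcal H$ be the family of unions of $p$ of the pairs $S_i$. Two members of $\mathcal H$ share at most $2p-2$ elements. For any subfamily of $\mathcal H$, the $2p$-element sets outside that subfamily are therefore the bases of a paving matroid (see [2, Proposition 6]). Let $\mathcal N_0$ correspond to $\mathcal H$, and let $\mathcal N_A$ correspond to $\mathcal H\setminus\{A\}$ for $A\in\mathcal H$.

By Lemma 18, the optimum exceeds $3p$ for $\mathcal N_0$ and equals $3p$ for each $\mathcal N_A$. The oracles of $\mathcal N_0$ and $\mathcal N_A$ differ only on $A$. When run with $\mathcal N_0$, a correct algorithm must thus make a separate query for every $A\in\mathcal H$. This takes $\binom mp\ge2^m/(m+1)$ queries.

Now let $G$ be arbitrary, and let $G_0$ be a minor attaining $\tau_3(G)$. Give weight $|E(G_0)|+1$ to the edges of a spanning tree of each branch set. Give weight 1 to one edge representing each edge of $G_0$, and weight 0 to all other edges. Choose one vertex of each branch set to represent it in the matroid, and make all other vertices loops. No optimal partition splits a branch set, so the optimum is the same as in $G_0$, and the same argument applies. $\square$

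*Proof of Theorem 4.* Both algorithms follow from Theorem 3. If $\tau_\ell$ is unbounded on $\mathcal G$, then $\mathcal G$ contains all $\ell$-bouquets or all disjoint unions of $\ell$-cycles. For $\ell=3$, such a graph with $m$ triangles has at most $3m$ vertices, and Theorem 3 gives the bound of $2^{\Omega(n)}$ oracle calls.

For $\ell=4$, we reduce from Exact Cover by 3-Sets. Consider $m$ triples whose union is a universe of size $3p$. Take a graph with $m$ cycles from whichever of the two families lies in $\mathcal G$, and label the vertices of $S_i$ by the elements of the $i$-th triple. Let $\mathcal N$ be the partition matroid in which a set is independent if its labels are distinct. It has rank $3p$, and the resulting $\mathcal M$ is also a partition matroid. By Lemma 18, the optimum equals $4p$ if and only if some $p$ triples partition the universe. $\square$
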